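# Prediction loss of the averaged and final parameters of restricted Pegasos without projection

Claude

*Autonomous unpublished manuscript*

The restricted Pegasos algorithm trains a structured SVM by averaging sub-gradients over up to $k$ structures of one example. Its mean online prediction loss is known to be asymptotically at most the optimal value $f^*$ of the max-margin objective. We determine how much of this guarantee passes to the classifier that is returned. We study the version without projection, with general costs in $[0,1]$, a fixed order for breaking ties, and examples taken cyclically or uniformly at random. For every $k\ge2$, the training prediction loss of the averaged parameters is asymptotically at most $kf^*$, and the factor $k$ cannot be lowered. The final parameters have no such guarantee. For every $\varepsilon>0$ there is a training problem with $f^*\le\varepsilon$ on which their prediction loss is at least $1-\varepsilon$ for a set of stopping times of positive lower density. For $k=1$ the bound $f^*$ holds for both outputs.

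**Keywords:** structured classification, support vector machines, sub-gradient methods, $k$-best decoding, lower bounds.

## 1. Introduction

Structured support vector machines (Taskar *et al.*, 2004; Tsochantaridis *et al.*, 2005) are often trained by primal sub-gradient methods. Ratliff *et al.* (2006) bounded the cumulative prediction loss of such a method, and Pegasos (Shalev-Shwartz *et al.*, 2011) is the best known member of the family. When every update uses the single most violated structure, the method minimizes one strongly convex function. The averaged parameters then have expected optimization error $\mathcal O(\ln T/T)$ after $T$ random updates, and so do the final parameters (Shamir and Zhang, 2013). Harvey *et al.* (2019) showed that, for general strongly convex functions, the final parameters can really lose this logarithm.

Other methods use several outputs of one example. They include the uniform multiclass update (Crammer and Singer, 2003), the $k$-best MIRA (McDonald *et al.*, 2005), top-$k$ hinge losses (Lapin *et al.*, 2015) and top-$k$ smoothing (Pillutla *et al.*, 2018). Mančev and Todorović (2014) proposed *restricted Pegasos*, which averages over those of the $k$ best structures whose hinge loss is at least that of the current prediction. They proved that it keeps the cumulative bound of the single-best method. That bound concerns the predictions made during training. Their main comparisons use averaged parameters, for which they note that an analysis is missing.

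In this paper we supply this analysis for the version without projection, which gave their best results. Let $f^*$ be the optimal value of the max-margin objective. The table gives the smallest constant $C$ such that the prediction loss is asymptotically at most $Cf^*$ on every training set with costs in $[0,1]$, in cyclic or random order.

| Parameters used for prediction | $k=1$ | $k\ge2$ |
|---|---|---|
| current (mean online loss) | at most $1$ | at most $1$ |
| averaged | at most $1$ | exactly $k$ |
| final | at most $1$ | no finite constant |

The first row and the column for $k=1$ follow from earlier work, and the other two entries are new. In both lower bounds the wrong predictions are made with a margin bounded away from zero.

Every update is a sub-gradient step on a convex function, but the current parameters decide which function is used. We exploit this to build a clock out of training examples. The clock drives a pair of examples back and forth. Like a jack, this pair moves a much larger group of examples across the decision boundary in many small strokes.

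Encoding computations in learning dynamics is not a new idea. Chatziafratis *et al.* (2019) encoded polynomial-space computations in online gradient descent, and Andrade *et al.* (2022) simulated Turing machines by replicator dynamics. We use counter machines (Minsky, 1967), and our simulation stays exact under random sampling. We also use separation of time scales, a standard device in stochastic approximation (Borkar, 1997).

Section 2 fixes the notation. Section 3 recalls the algorithm and introduces the examples from which our training sets are built. Section 4 proves the bounds, Section 5 discusses consequences for implementations, and Section 6 concludes.

## 2. Problem definition

A training set consists of examples $(\boldsymbol x^n,\boldsymbol y^n)$, $n=1,\dots,N$, with finite output sets $\mathscr Y(\boldsymbol x^n)$. A structure $\boldsymbol y$ has a cost $L(\boldsymbol y^n,\boldsymbol y)\in[0,1]$, which is zero for $\boldsymbol y=\boldsymbol y^n$, and a vector

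$$\Delta\mathbf F_n(\boldsymbol y)=\mathbf F(\boldsymbol x^n,\boldsymbol y^n)-\mathbf F(\boldsymbol x^n,\boldsymbol y).$$

Let $R$ be the largest norm of these vectors. We write $a_+=\max(a,0)$ and $a_-=\max(-a,0)$. The *margin* of $\boldsymbol y$ is $\mathbf w^{\mathsf T}\Delta\mathbf F_n(\boldsymbol y)$, and its *hinge loss* is

$$\ell_n(\mathbf w;\boldsymbol y)=\big(L(\boldsymbol y^n,\boldsymbol y)-\mathbf w^{\mathsf T}\Delta\mathbf F_n(\boldsymbol y)\big)_+ .$$

The prediction $\widehat{\boldsymbol y}_n(\mathbf w)$ is the structure with the smallest margin, that is, with the highest score. Each output set has a fixed order, and all ties are resolved in favor of the earlier structure. The training prediction loss and the max-margin objective are

$$E(\mathbf w)=\frac1N\sum_{n=1}^N L(\boldsymbol y^n,\widehat{\boldsymbol y}_n(\mathbf w)),\qquad f(\mathbf w)=\frac1N\sum_{n=1}^N f_n(\mathbf w),$$

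where

$$f_n(\mathbf w)=\frac\lambda2\|\mathbf w\|^2+\max_{\boldsymbol y}\ell_n(\mathbf w;\boldsymbol y).$$

Let $\mathbf w^*$ minimize $f$, and put $f^*=f(\mathbf w^*)$. The prediction has a non-positive margin, so its cost is at most its hinge loss. Hence $E\le f$.

Iteration $t$ uses example $n_t$. In the *cyclic order* the indices run repeatedly through $1,\dots,N$. In the *random order* they are independent and uniform. All asymptotic statements below hold for both orders, with probability one in the random case.

We describe an example by listing the pairs (cost, $\Delta\mathbf F$) of its wrong structures in their order. The true structure always comes first. Any such list is realized by taking $\mathbf F(\boldsymbol x^n,\boldsymbol y^n)=\mathbf 0$.

## 3. Restricted Pegasos and special examples

**3.1. The algorithm.** Start from $\mathbf w_1=\mathbf 0$. At iteration $t$, with $n=n_t$, form the *list* of the $k$ structures with the largest hinge losses. Let $B_t$ consist of the members of the list whose hinge loss is at least that of $\widehat{\boldsymbol y}_n(\mathbf w_t)$. Let $B_t^+$ consist of the members of $B_t$ with positive hinge loss. The update is

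$$\mathbf g_t=\frac1{|B_t|}\sum_{\boldsymbol y\in B_t^+}\Delta\mathbf F_n(\boldsymbol y),\qquad \mathbf w_{t+1}=\mathbf w_t-\frac1{\lambda t}(\lambda\mathbf w_t-\mathbf g_t).$$

This is Algorithm 2 of Mančev and Todorović (2014), with the restriction and without the optional projection. We call $\mathbf g_t$ the *direction*, and we write $\overline{\mathbf w}_T=\frac1T\sum_{t\le T}\mathbf w_t$.

As for ordinary Pegasos (see, e.g., Panagiotakopoulos and Tsampouka, 2013), induction gives

$$\lambda t\,\mathbf w_{t+1}=\mathbf g_1+\dots+\mathbf g_t. \tag{1}$$

Thus $\|\mathbf w_t\|\le R/\lambda$ and $\|\mathbf w_{t+1}-\mathbf w_t\|\le 2R/(\lambda t)$.

The *duration* of an interval $[t_1,t_2]$ is $\lambda^{-1}\ln(t_2/t_1)$. Suppose the $i$-th components of all vectors $\Delta\mathbf F$ are at most $R_i$ in absolute value. Then, on an interval of duration $\Lambda$,

$$|w_{t_2,i}-w_{t_1,i}|\le 2R_i\Lambda+o(1)\qquad(t_1\to\infty). \tag{2}$$

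**3.2. Plain examples and actuators.** Our training sets have *working coordinates* and *clock coordinates*. Let $\mathbf p$ be the working part of $\mathbf w$. In this subsection $\mathbf a$ and $\mathbf u$ lie in the working coordinates. If an example has direction $\mathbf g$, its *progress* toward $\mathbf u$ is $\mathbf g^{\mathsf T}(\mathbf u-\mathbf p)$.

The *plain example* $P(L,\mathbf a)$ has $k$ wrong structures, all equal to $(L,\mathbf a)$. Its direction is $\mathbf a$ if $\mathbf p^{\mathsf T}\mathbf a<L$, and $\mathbf 0$ otherwise. Consequently, its progress is at least

$$\mathbf a^{\mathsf T}(\mathbf u-\mathbf p)\ \text{ if }\mathbf u^{\mathsf T}\mathbf a\le L,\qquad\qquad 0\ \text{ if }\mathbf u^{\mathsf T}\mathbf a\ge L. \tag{3}$$

Let $\mathbf z$ be a vector in the clock coordinates, and call $\mathbf w^{\mathsf T}\mathbf z$ the *signal*. For $0<\beta\le1/4$, the *actuator* $A(\mathbf a,\beta)$ is a pair of examples. The first has the wrong structures

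$$(1,\mathbf a),\qquad k-1\text{ copies of }(3/4,\mathbf 0),\qquad(1/4,\mathbf a+\mathbf z).$$

The second is $P(1,-(1/k+\beta)\mathbf a)$. The pair drives $\mu=\mathbf p^{\mathsf T}\mathbf a$ toward a *set point* $\mu^*$, which is $-1/2$ when the signal is negative and $0$ otherwise.

**Lemma 1.** *Let $|\mathbf w^{\mathsf T}\mathbf z|\le\delta\le1/4$ and $\zeta=(\mathbf w^{\mathsf T}\mathbf z)_-$. The direction of the first example has working part $\omega\mathbf a$, where*

$$\omega=\begin{cases}1,&\mu<\mu^*+\zeta,\\ 1/k,&\mu^*+\zeta\le\mu<1,\\ 0,&\mu\ge1.\end{cases}$$

*Its clock part is $\mathbf 0$ or $\mathbf z/2$, the latter only if the signal is negative. If $\mathbf u^{\mathsf T}\mathbf a=\mu^*$ and $\nu=\mu-\mu^*$, the two examples have progress at least*

$$-\nu/k+\nu_-/2-\delta\qquad\text{and}\qquad(1/k+\beta)\nu .$$

*The sum of these two bounds is at least $\beta|\nu|-\delta$.*

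*Proof.* Call $(1,\mathbf a)$ the main structure and $(1/4,\mathbf a+\mathbf z)$ its rival. The hinge loss of the main structure is at least that of the rival.

Suppose $\mu<\mu^*+\zeta$. If the signal is non-negative, the main structure is predicted and is the only one with the largest hinge loss. It is therefore the only member of $B_t$. If the signal is negative, the rival has margin $\mu-\zeta<-1/2$. It is predicted, and its hinge loss exceeds $3/4$. Then $B_t$ consists of the main structure and the rival.

Suppose $\mu\ge\mu^*+\zeta$. The rival has hinge loss at most $3/4$, so it ranks behind the other $k$ wrong structures and is not in the list. The prediction is the true structure or the rival, so $B_t$ is the whole list. The list contains the main structure whenever $\mu<1$. This proves the claims about the direction.

The progress of the first example is $-\omega\nu$. It equals $|\nu|$ for $\nu<0$, is at least $-\delta$ for $0\le\nu<\delta$, and is at least $-\nu/k$ for $\nu\ge\delta$. The bound for the second example follows from (3). The sum of the bounds is $\beta\nu+\nu_-/2-\delta\ge\beta|\nu|-\delta$. ■

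**3.3. Examples that run a counter machine.** In this subsection all vectors lie in the clock coordinates. A *switch* is an example with the wrong structures

$$(1/2,\mathbf a+\mathbf c),\quad(1/2,\mathbf a+\mathbf c'),\quad(1,\mathbf a),\quad k-1\text{ copies of }\Big(1,\frac{k\mathbf b-\mathbf a}{k-1}\Big).$$

**Lemma 2.** *Suppose that all margins of a switch lie in $(-1/4,1/4)$ and that $(\mathbf w^{\mathsf T}\mathbf a)_+\le\mathbf w^{\mathsf T}\mathbf b$. Its direction is $\mathbf a$ if*

$$\mathbf w^{\mathsf T}\mathbf a<0,\qquad \mathbf w^{\mathsf T}\mathbf c>0,\qquad \mathbf w^{\mathsf T}\mathbf c'>0,$$

*and $\mathbf b$ otherwise. If $(1,\mathbf a)$ is moved to the front of the wrong structures, the same holds with the last two inequalities made non-strict.*

*Proof.* The $k$ structures of cost $1$ have hinge losses above $3/4$, and the others have hinge losses below $3/4$. So the former make up the list. The $k-1$ copies have non-negative margins and are never predicted. The displayed conditions therefore say exactly that $(1,\mathbf a)$ is predicted.

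If it is predicted, it is the only structure with hinge loss above $1$, and the direction is $\mathbf a$. Otherwise $B_t$ is the whole list, whose mean vector is $\mathbf b$. ■

A *counter machine* has at least two states, finitely many non-negative integer counters, and an output register $Z$ that starts at zero and is never read. In each state it tests one counter for zero. Depending on the outcome, it adds fixed integers to the counters and to $Z$, and it chooses the next state. Our machines run forever.

We encode a configuration by a vector $\mathbf X$ containing state indicators $\chi_q$, a flag $\tau$, the counters and $Z$. Starting from $\mathbf X=\mathbf 0$, the machine is run by the following *commands*. Here $A$ is the counter tested in state $q$.

| Command | Enabled when | Effect |
|---|---|---|
| start | $-\sum_q\chi_q\ge0$ | load the initial configuration |
| zero branch of $q$ | $\chi_q-\tau-A>0$ | make the transition and add $1$ to $\tau$ |
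| other branch of $q$ | $\chi_q-\tau>0$ and $A>0$ | make the transition and add $1$ to $\tau$ |
| reset | $\tau>0$ | subtract $1$ from $\tau$ |

There are $N_0\ge6$ commands, and exactly one is enabled at any time. Each adds a fixed integer vector $\mathbf d$ to $\mathbf X$. Put

$$H=\max\|\mathbf d\|_1^2,\qquad K=H+1,\qquad M=K^2+H+2.$$

Add two coordinates in front of $\mathbf X$, and represent each command by a switch with

$$\mathbf a=\rho(-1,K,\mathbf d),\qquad\mathbf b=\rho(M,0,\mathbf 0).$$

The vectors $\mathbf c,\mathbf c'$ are $\rho$ times the coefficient vectors of the enabling conditions, and a single condition is used twice. The start command uses the non-strict switch.

Choose $\rho>0$ so small that the largest norm $R_0$ of a vector in these examples satisfies $R_0^2<\lambda/4$. Each switch appears once in the training set. The start command precedes the other commands, and the reset command follows them.

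**Lemma 3.** *Suppose that the clock part of the direction of every other example is $\vartheta\rho\,\mathbf e_Z$, where $0\le\vartheta\le1$, and $\vartheta>0$ only if $\mathbf w^{\mathsf T}\mathbf e_Z<0$. Then the clock part of the sum (1) is*

$$\mathbf v=\rho\,(Mi-\sigma,\ K\sigma,\ \mathbf X).$$

*Here $\sigma$ and $i$ count the presentations of switches with directions $\mathbf a$ and $\mathbf b$, respectively. The vector $\mathbf X$ is the configuration after $\sigma$ commands, with the amounts $\vartheta$ added to $Z$. After $t$ iterations the machine has made $(\gamma+o(1))t$ steps, where $\gamma=1/N$ in the cyclic order and $\gamma=1/(2N)$ in the random order.*

*Proof.* We prove the formula by induction, together with the inequality $v_0:=Mi-\sigma\ge\sigma$.

The other examples can only raise a negative $Z$ by at most one. Hence $|Z|$ never exceeds the sum of the absolute values of the integers written to it. It follows that $|\mathbf d^{\mathsf T}\mathbf X|\le H\sigma$ for every command, and so

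$$\rho^{-2}\mathbf v^{\mathsf T}\mathbf a=-v_0+K^2\sigma+\mathbf d^{\mathsf T}\mathbf X\le(K^2+H)\sigma\le Mv_0=\rho^{-2}\mathbf v^{\mathsf T}\mathbf b. \tag{4}$$

By (1), the margins of the switches are at most $R_0^2/\lambda<1/4$ in absolute value. Thus Lemma 2 applies. A presented command is executed exactly when it is enabled and $\mathbf v^{\mathsf T}\mathbf a<0$. Otherwise only $i$ increases.

If a command is executed, the equality in (4) gives $v_0>(K^2-H)\sigma\ge3\sigma$. For $\sigma\ge1$ this implies $v_0\ge\sigma+2$. For $\sigma=0$ it implies $v_0\ge M\ge2$. In both cases $v_0-1\ge\sigma+1$, which completes the induction.

If $i>\sigma$, then $\rho^{-2}\mathbf v^{\mathsf T}\mathbf a\le-Mi+(M-1)\sigma<0$, so an enabled command is executed when it is presented.

In the cyclic order nothing is executed in the first epoch. Each later epoch executes at most three of the $N_0\ge6$ commands. Hence $i>\sigma$ throughout these epochs, and each of them makes one machine step.

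In the random order each presented switch is enabled with conditional probability $1/N_0<1/2$. By the law of large numbers, $i>\sigma$ from some time on. Commands are then executed with frequency $1/N$, and a machine step takes two commands. ■

**3.4. A clock.** We specify the other examples of a training set by rational *weights*. An example of weight $m$ is repeated $mN_0$ times, so that the switches have total weight one. The resulting frequencies do not depend on the machine. At any vector whose clock part is zero, every switch has maximal hinge loss $1$.

**Lemma 4.** *Let $J$ be odd, let $\lambda,\xi,\Lambda_0,\dots,\Lambda_J>0$, and let $0<\delta\le1/4$. Consider a finite weighted family consisting of one actuator and of examples supported on the working coordinates. One can choose a machine and a vector $\mathbf z$ such that the signal always lies in $[-\delta,\delta]$ and the following holds.*

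*There are constants $b_0<b_0'<\dots<b_J<b_J'$ and an increasing geometric sequence $T_l$ such that the intervals $I_j=[b_jT_l,b_j'T_l]$ have durations $\Lambda_j$, and the gaps between them have duration $\xi$. For all large $l$, the signal is negative on $I_j$ for even $j$ and non-negative on $I_j$ for odd $j$.*

*Proof.* The durations fix all ratios between the constants. Take $b_0\ge3$ so large that each open gap $(b_{j-1}',b_j)$ contains an interval $[q_j,q_j+1]$ with $q_j$ an integer. Put $q_0=1$. Choose an integer $Q>b_J'$ such that $N_0=2Q+2$ is divisible by the denominators of all weights, and put $\Gamma=Q+1$.

The machine has states $1,\dots,Q$ and counters $A_1,\dots,A_Q$. It starts in state $1$, with $A_1=1$ and the other counters zero. In state $q$ it acts as follows.

- If $A_q>0$, it subtracts $1$ from $A_q$ and adds $1$ to $A_{q+1}$. For $q=Q$ it adds $\Gamma$ to $A_1$ instead. For $q=q_j$ it also adds $(-1)^{j+1}$ to $Z$.
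- If $A_q=0$, it moves to the next state, cyclically.

In pass $l=0,1,\dots$ each state lasts $\Gamma^l+1$ steps. So state $q$ occupies the steps from $q\Gamma^l$ to $(q+1)\Gamma^l$, up to an error $\mathcal O(l)$. Since $J$ is odd, a complete pass writes a total of zero to $Z$.

Put $T_l=\Gamma^l/\gamma$ and $\mathbf z=\theta\rho\,\mathbf e_Z$, where $0<\theta<\min(\delta,1/(2NQ))$. By (1), the signal is at most $\theta R_0^2/\lambda\le\delta$ in absolute value. Lemma 1 then shows that Lemma 3 applies.

For large $l$, the total written by the machine at any time in $I_j$ is $-\Gamma^l$ for even $j$ and $0$ for odd $j$. The actuator has added an amount between $0$ and $\theta t\le2\theta NQ\Gamma^l<\Gamma^l$. This gives the stated signs. ■

## 4. Theoretical analysis

The upper bound uses the following known result, stated for the case without projection.

**Lemma 5.** (Shalev-Shwartz *et al.*, 2011) *Let $h_1,\dots,h_T$ be $\lambda$-strongly convex. Let $\mathbf w_{t+1}=\mathbf w_t-\nabla_t/(\lambda t)$, where $\nabla_t$ is a sub-gradient of $h_t$ at $\mathbf w_t$ and $\|\nabla_t\|\le G$. Then, for every $\mathbf u$,*

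$$\sum_{t=1}^Th_t(\mathbf w_t)\le\sum_{t=1}^Th_t(\mathbf u)+\frac{G^2(1+\ln T)}{2\lambda}.$$

We also need to pass from single examples to their mean. If $\psi_1,\dots,\psi_N$ are locally Lipschitz functions with mean $\psi$, then

$$\sum_t\frac{\psi_{n_t}(\mathbf w_t)-\psi(\mathbf w_t)}{t}\quad\text{converges.} \tag{5}$$

In the random order, the terms are martingale differences of size $\mathcal O(1/t)$. In the cyclic order, $\mathbf w_t$ changes by $\mathcal O(1/t)$ within an epoch, so the terms of an epoch sum to $\mathcal O(1/t^2)$.

**Lemma 6.** *Let $\mathbf p_t$ and $\mathbf g_t'$ be the restrictions of $\mathbf w_t$ and $\mathbf g_t$ to a fixed block of coordinates. Let $\Pi$ be the projection onto a closed convex set in this block, and put $D(\mathbf p)=\|\mathbf p-\Pi\mathbf p\|$. Let $\alpha,r>0$. Let $\varphi_1,\dots,\varphi_N$ be locally Lipschitz functions whose mean is at least $\alpha D(\mathbf p)$ whenever $D(\mathbf p)\ge r$. If*

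$$(\lambda\mathbf p_t-\mathbf g_t')^{\mathsf T}(\mathbf p_t-\Pi\mathbf p_t)\ge\varphi_{n_t}(\mathbf p_t) \tag{6}$$

*throughout an interval $[t_1,t_2]$ of duration $\Lambda$, then*

$$D(\mathbf p_{t_2})\le\max\{r,\ D(\mathbf p_{t_1})-\alpha\Lambda\}+o(1)$$

*as $t_1\to\infty$, uniformly in $t_2$.*

*Proof.* Write $D_t=D(\mathbf p_t)$. Expanding $\|\mathbf p_{t+1}-\Pi\mathbf p_t\|^2$ gives

$$D_{t+1}^2\le D_t^2-\frac{2\varphi_{n_t}(\mathbf p_t)}{\lambda t}+\frac{4R^2}{\lambda^2t^2}.$$

Put $\psi_n=\varphi_n/\max(D,r)$. We have $b\le a+(b^2-a^2)/(2a)$ for $a>0$. So, whenever $D_t\ge r$,

$$D_{t+1}\le D_t-\frac{\psi_{n_t}(\mathbf p_t)}{\lambda t}+\mathcal O(t^{-2}),\qquad\psi(\mathbf p_t)\ge\alpha .$$

If $D_t\ge r$ for all $t\in[t_1,t_2)$, summing and using (5) gives $D_{t_2}\le D_{t_1}-\alpha\Lambda+o(1)$. Otherwise let $t'$ be the last index in this range with $D_{t'}<r$. Then $D_{t'+1}\le r+o(1)$, and we sum from $t'+1$ instead. ■

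For the block of all working coordinates, the left side of (6) is the progress toward $\mathbf u=\Pi\mathbf p$ plus $\lambda\mathbf p^{\mathsf T}(\mathbf p-\mathbf u)$. The latter term is at least $-\lambda\|\mathbf u\|^2/4$. Switches have zero progress.

**Theorem 1.** *For every training set, $\lambda>0$ and $k\ge1$,*

$$\limsup_{T\to\infty}\frac1T\sum_{t=1}^TL\big(\boldsymbol y^{n_t},\widehat{\boldsymbol y}_{n_t}(\mathbf w_t)\big)\le f^*,\qquad\limsup_{T\to\infty}E(\overline{\mathbf w}_T)\le kf^*.$$

*For $k=1$, also $\limsup_TE(\mathbf w_T)\le f^*$.*

The first inequality is the argument of Mančev and Todorović (2014), applied with the comparator $\mathbf w^*$. The case $k=1$ is classical. We include both for comparison.

*Proof.* Apply Lemma 5 with $G=2R$ to

$$h_t(\mathbf w)=\frac\lambda2\|\mathbf w\|^2+\frac1{|B_t|}\sum_{\boldsymbol y\in B_t}\ell_{n_t}(\mathbf w;\boldsymbol y).$$

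Since $h_t\le f_{n_t}$, we get $\limsup_T\frac1T\sum_th_t(\mathbf w_t)\le f^*$. The hinge loss of each member of $B_t$ is at least the cost of the prediction, which gives the first inequality.

The set $B_t$ has at most $k$ members and contains a structure with the largest hinge loss. Hence $f_{n_t}(\mathbf w_t)\le kh_t(\mathbf w_t)$. By (5) and Kronecker's lemma, $\limsup_T\frac1T\sum_tf(\mathbf w_t)\le kf^*$. The second inequality follows because $f$ is convex and $E\le f$.

For $k=1$, use Lemma 6 on all coordinates, with the set $\{\mathbf w^*\}$ and $\varphi_n=f_n-f_n(\mathbf w^*)$. The mean of these functions is at least $\lambda D^2/2$, so every $r>0$ is admissible. Thus $\mathbf w_T\to\mathbf w^*$, and $E(\mathbf w_T)\le f(\mathbf w_T)\to f^*$. ■

The next theorem shows that the factor $k$ is sharp. A large group of examples rests on the decision boundary, and the actuator pushes it across from time to time. These excursions are short, but they determine the sign of the average.

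**Theorem 2.** *For every $k\ge2$ and $\varepsilon>0$, there are a training set with $f^*>0$ and a value of $\lambda$ such that $E(\overline{\mathbf w}_T)\ge(k-\varepsilon)f^*$ for all large $T$.*

*Proof.* Take an integer $h\ge4$ and put $V=4kh^2$. There are two working coordinates $p_1,p_2$, and the examples are as follows.

| Name | Example | Weight |
|---|---|---|
| load | $(1,\mathbf e_1)$ and $k-1$ copies of $(\delta,\mathbf 0)$ | $kh^2$ |
| counterweight | $P(1,-h\mathbf e_1)$ | $h+2$ |
| actuator | $A(V(\mathbf e_2-\mathbf e_1),\,h/V)$ | $1$ each |

With the clock, the total weight is $W=kh^2+h+5$. Choose $\lambda=\delta$ so that $(W+1)\delta\le h/(16V)$. Use Lemma 4 with $J=1$, with $\xi=\Lambda_1=1/(64V^2)$, and with a large $\Lambda_0$ fixed below.

Evaluating $f$ at $\mathbf e_1+\mathbf e_2$ gives

$$Wf^*\le kh^2\delta+(h+2)(h+1)+3+\lambda W\le h^2+3h+6. \tag{7}$$

Also $f^*>0$, since $f(\mathbf 0)>0$ and the regularizer is positive elsewhere. The direction of the load is $\mathbf e_1$ for $p_1<0$, is $\mathbf e_1/k$ for $0\le p_1<1$, and is $\mathbf 0$ otherwise.

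*Step 1: $\limsup_tp_{t,1}\le0$.* Let $\Pi$ project onto the quadrant $p_1,p_2\le0$, and put $\nu=V((p_2)_+-(p_1)_+)$. Then $\nu$ is zero or has the sign of $\mu=V(p_2-p_1)$.

Toward $\Pi\mathbf p$, the load has progress at least $-(p_1)_+/k$, and the counterweight has progress $h(p_1)_+$. By Lemma 1, $\omega\le1/k$ for $\mu>0$ and $\omega\ge1/k$ for $\mu<0$. So the first example of the actuator has progress at least $-\nu/k$. The second has progress at least $(1/k+h/V)\nu$, because its direction vanishes only when $\mu<0$.

The weighted sum of these bounds is

$$2h(p_1)_++h\big((p_2)_+-(p_1)_+\big)\ge hD(\mathbf p).$$

Moreover, $\lambda\mathbf p^{\mathsf T}(\mathbf p-\Pi\mathbf p)\ge0$. Lemma 6 therefore applies at all times and for every $r>0$, and $D(\mathbf p_t)\to0$.

*Step 2: $\mu<0$ throughout $I_1$.* On $I_0$ the set point is $-1/2$. Let $D$ now be the distance to $\mathbf u=(0,-1/(2V))$.

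The load has progress at least $(p_1)_--(p_1)_+/k$. By (3), the counterweight has progress at least $hp_1$. Since $h\ge4$, their weighted sum is at least $2h|p_1|$. By Lemma 1, the actuator adds at least $h|p_2-u_2-p_1|-\delta$. So (6) holds with functions whose mean is at least

$$\frac{hD-\delta}{W}-\lambda\ge\frac{hD}{2W}\qquad\text{for }D\ge\frac1{8V}.$$

By (1), $D$ has an upper bound that does not depend on the clock. Choose $\Lambda_0$ so that $h\Lambda_0/(2W)$ exceeds this bound. At the end of $I_0$, Lemma 6 gives $D\le1/(8V)+o(1)$, and hence $\mu\le-1/4+o(1)$. By (2), $\mu$ changes by at most $4V^2(\xi+\Lambda_1)+o(1)=1/8+o(1)$ before the end of $I_1$.

*Step 3: the sign of the average.* On $I_1$ the set point is $0$ and $\mu<0$, so $\omega=1$. The first components of the four directions are at most $1$, $0$, $-V$ and $V/k+h$, respectively. Their weighted sum is at most $kh^2-V/2+h\le-1$.

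Let $t_1$ be the start of $I_1$, and let $t\in I_1$. Each example occurs $(t-t_1)/N+o(t_1)$ times between $t_1$ and $t$. By (1) and Step 1,

$$\lambda(t-1)p_{t,1}\le-\frac{t-t_1}{W}+o(t_1).$$

So $p_{t,1}$ is below a fixed negative constant on the second half of every late interval $I_1$. As $T_l$ is geometric, these times have positive lower density. Together with Step 1, this shows that the first working coordinate of $\overline{\mathbf w}_T$ is eventually below a fixed negative constant.

The averaged parameters then incur cost $1$ on every load example, so $WE(\overline{\mathbf w}_T)\ge kh^2$. Comparison with (7), for a large $h$, proves the theorem. ■

For the final parameters we let the actuator make many strokes. Each stroke is taken up by a new coordinate, whose features are so large that the earlier coordinates have no time to move back.

**Theorem 3.** *For every $k\ge2$ and $\varepsilon>0$, there are a training set and a value of $\lambda$ such that $f^*\le\varepsilon$ and the set $\{T:E(\mathbf w_T)\ge1-\varepsilon\}$ has positive lower density.*

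*Proof.* Take a positive integer $m$, and put $J=128m-1$. The working coordinates are $p_0,\dots,p_J$. For scales $1=s_0\le s_1\le\dots\le s_J$, fixed below, put $\tilde{\mathbf e}_i=s_i\mathbf e_i$ and $x_i=s_ip_i$. The examples are as follows.

| Name | Example | Weight |
|---|---|---|
| load | $P\big(1,\ 2\tilde{\mathbf e}_0-\frac1{16m}\sum_{i\text{ odd}}\tilde{\mathbf e}_i\big)$ | $m$ |
| actuator | $A\big(\sum_i(-1)^{i+1}\tilde{\mathbf e}_i,\ 1/4\big)$ | $1$ each |
| friction | $P\big(1,\ -\sum_i\frac{i}{16J}\tilde{\mathbf e}_i\big)$ | $1$ |
| ratchet $i$, for $1\le i\le J$ | $P(\delta,\ J\tilde{\mathbf e}_i)$ | $1/J$ each |

With the clock, the total weight is $W=m+5$.

Let $\mathbf u^j$ be the point with $x_0=\dots=x_j=1/2$ and all other coordinates zero. At $\mathbf u^j$, the actuator variable $\mu$ equals $-1/2$ for even $j$ and $0$ for odd $j$. This is its set point on $I_j$. The margin of the load is $1$ at $\mathbf u^0$, at most $1$ at every $\mathbf u^j$, and $-1$ at $\mathbf u^J$. We shall show that $I_j$ brings $x_j$ close to $1/2$, where it stays until the end of $I_J$.

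*Step 1: one stroke.* Suppose that $\lambda,\delta\le\epsilon_j$ and that, throughout $I_j$,

$$|x_i-1/2|\le\epsilon_j\qquad(i<j). \tag{8}$$

Let $\Delta_i$ be the difference between $x_i$ and its value at $\mathbf u^j$. By (3) and Lemma 1, the weighted progress toward $\mathbf u^j$ has the following lower bounds.

- The load gives $0$ if $j=0$. It gives $-2m\Delta_0+\frac1{16}\sum_{i\text{ odd}}\Delta_i$ if $j\ge1$.
- The actuator gives $\frac14\big|\sum_i(-1)^i\Delta_i\big|-\delta$.
- The friction gives $\sum_i\frac{i}{16J}\Delta_i$.
- Ratchet $i$ gives $0$ if $i\le j$. It gives $(\Delta_i)_--\delta/J$ if $i>j$, since its direction is $J\tilde{\mathbf e}_i$ for $x_i<\delta/J$ and zero otherwise.

Now pass to the block $p_j,\dots,p_J$. Delete the earlier coordinates from the inner products that define the progress, and set $\Delta_i=0$ for $i<j$ in the bounds. By (8), both changes are $\mathcal O(\epsilon_j)$. The implied constants depend only on $m$, because the scales enter these expressions only through the $x_i$.

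Put $\nu=\sum_{i\ge j}(-1)^{i-j}\Delta_i$. Let $\kappa_i=i/(16J)$, increased by $1/16$ when $i$ is odd and $j\ge1$. Then $0\le\kappa_i\le1/8$, and the weighted sum of the bounds is at least

$$\frac{|\nu|}4+\sum_{i\ge j}\kappa_i\Delta_i+\sum_{i>j}(\Delta_i)_--\mathcal O(\epsilon_j). \tag{9}$$

Substitute $\Delta_j=\nu-\sum_{i>j}(-1)^{i-j}\Delta_i$ in the linear term. For $i>j$, the coefficient of $\Delta_i$ becomes $\kappa_i-(-1)^{i-j}\kappa_j$. It equals $(i-j)/(16J)$ if $i-j$ is even and $\kappa_i+\kappa_j$ otherwise. In both cases it lies in $[1/(16J),1/4]$. So, apart from its error term, (9) is at least

$$\frac{|\nu|}8+\frac1{16J}\sum_{i>j}|\Delta_i|\ge\frac1{16J}\max_{i\ge j}|\Delta_i| .$$

The distance $D$ to $\mathbf u^j$ within the block is at most $(J+1)\max_{i\ge j}|\Delta_i|/s_j$. The regularization term in (6) is at least $-\lambda$. Hence there is a constant $C\ge1$, depending only on $m$, such that (6) holds on $I_j$ with functions whose mean is at least $s_jD/C-C\epsilon_j$. Lemma 6 applies with

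$$\alpha_j=\frac{s_j}{2C},\qquad r_j=\frac{2C^2\epsilon_j}{s_j}.$$

*Step 2: choice of the constants.* Define $\epsilon_0,\dots,\epsilon_{J+1}$ by $\epsilon_{J+1}=1/12$ and $\epsilon_{j+1}=8C^2\epsilon_j$. Then $r_j=\epsilon_{j+1}/(4s_j)$. Put $\lambda=\delta=\epsilon_0$. For $j=1,\dots,J$ in turn, put

$$\Lambda_j=\frac{\epsilon_0}{8J^2s_{j-1}^2},\qquad s_j=\frac{2C}{\Lambda_j}.$$

Then $s_j\ge s_{j-1}$ and $\alpha_j\Lambda_j=1$. Put $\xi=\epsilon_0/(8J^2s_J^2)$. Choose $\Lambda_0$ so that $\alpha_0\Lambda_0$ exceeds the bound on $\|\mathbf p_t-\mathbf u^0\|$ given by (1). Finally, choose the clock by Lemma 4.

By (2), $x_i$ moves by at most $2Js_i^2\Lambda+o(1)$ in an interval of duration $\Lambda$. It therefore moves by at most $\epsilon_0/(4J)+o(1)$ in each gap and in each $I_j$ with $j>i$.

*Step 3: all strokes.* We claim that, for large $l$, the distance to $\mathbf u^j$ in the block $p_j,\dots,p_J$ is at most $r_j+o(1)$ at the end of $I_j$. For $j=0$, condition (8) is empty, and the claim follows from Lemma 6.

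If the claim holds for an index $i$, then from the end of $I_i$ to the end of $I_J$ we have

$$|x_i-1/2|\le\epsilon_{i+1}/4+\epsilon_0/2+o(1)<\epsilon_{i+1}. \tag{10}$$

Suppose that the claim holds for all $i<j$. Then (10) gives (8). At the start of $I_j$, the distance to $\mathbf u^j$ in the block is at most

$$r_{j-1}+\frac1{2s_j}+\epsilon_0+o(1)<1 .$$

The three terms account for the previous stroke, the change of target and the gap. Since $\alpha_j\Lambda_j=1$, Lemma 6 proves the claim for $j$.

At the end of $I_J$, every $x_i$ is within $1/12$ of $1/2$. The margin of the load is then at most $-1+6/12=-1/2$. By (2), it stays below $-1/4$ for a further positive duration that does not depend on $l$. As $T_l$ is geometric, these times have positive lower density. At each of them, $E(\mathbf w_T)\ge m/(m+5)$.

It remains to evaluate $f$ at $\mathbf u^0$. The maximal hinge loss is $0$ for the load, at most $3/2$ and $1$ for the actuator, $1$ for the friction, $\delta$ for each ratchet and $1$ for each switch. Since $\epsilon_0\le8^{-128m}$,

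$$f^*\le\frac{9/2+\delta}{W}+\frac\lambda8\le\frac5{m+5}.$$

Taking $m\ge5/\varepsilon$ proves the theorem. ■

On the training set of Theorem 3, the mean online loss is asymptotically at most $\varepsilon$, and the loss of the averaged parameters is asymptotically at most $k\varepsilon$. Nevertheless, the final parameters misclassify almost every example at arbitrarily late times. The bad intervals eventually contain whole epochs, so stopping only at the end of an epoch does not avoid them.

## 5. Implementation issues

Mančev and Todorović (2014) observed little empirical difference between the restricted and unrestricted versions. One might therefore drop the restriction and let $B_t$ be the whole list. Then the factor $k$ appears already in the online loss.

**Proposition 1.** *For the unrestricted version without projection and $k\ge2$, the mean online prediction loss is asymptotically at most $kf^*$, and the factor $k$ cannot be lowered.*

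*Proof.* The upper bound follows as in Theorem 1, from $f_{n_t}(\mathbf w_t)\le kh_t(\mathbf w_t)$.

For the lower bound, keep only the load and the counterweight of Theorem 2. Let $W$ be their total weight, so that (7) still holds. The direction of the load is now always $\mathbf e_1/k$ or $\mathbf 0$. Apply Lemma 6 to the half-line $p_1\le-1/h$, for which $D=(p_1+1/h)_+$.

The two examples have progress at least $-D/k$ and $hD$, and the regularization term is at least $-\lambda D/h$. The mean is at least $(2h/W-\lambda/h)D$, with a positive coefficient. Hence $p_{t,1}<0$ eventually, and every later load example is misclassified. Comparison with (7) completes the proof. ■

One might also keep the restriction and wait until the parameters settle. They need not settle, and no general test can tell whether they will.

**Proposition 2.** *For every $k\ge2$ and $\lambda=1$, it is undecidable from a training set with rational data whether $\mathbf w_T$ converges. The same holds for $\overline{\mathbf w}_T$.*

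*Proof.* Halting of counter machines is undecidable (Minsky, 1967). Given a machine, alternate its steps with those of the machine of Lemma 4, taken with $Q=2$ and no output. If the given machine halts, enter a loop that changes no counter. Train on the resulting switches alone, with a rational $\rho$.

If the given machine halts, then $\mathbf X$ is bounded in Lemma 3, and $\sigma/t$ and $i/t$ converge. Hence $\mathbf w_T$ converges. Otherwise, $A_1$ is zero at arbitrarily late times and is at least a fixed multiple of $t$ at other such times. Hence $\mathbf w_T$ does not converge.

By Hardy's Tauberian theorem (Hardy, 1949), a sequence with increments $\mathcal O(1/t)$ converges if and only if its averages do. This gives the claim for $\overline{\mathbf w}_T$. ■

In the random order there is a simple output that keeps the original guarantee: return $\mathbf w_t$ for a uniformly chosen $t\le T$. Since $n_t$ is independent of $\mathbf w_t$, taking expectations in the proof of Theorem 1 bounds its expected training prediction loss by $f^*+2R^2(1+\ln T)/(\lambda T)$.

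## 6. Conclusion

We have determined how far the cumulative bound for restricted Pegasos without projection extends to the returned classifier. For $k\ge2$, in both the cyclic and the random order, it extends to the averaged parameters with the sharp factor $k$. It does not extend to the final parameters with any factor.

These are worst-case results. The constructions use general costs and real features of very different scales, so they do not contradict the good behavior reported for sequence labeling. We have not proved the lower bounds for the version with projection, or for Hamming costs with binary features.

## References

Andrade, G.P., Frongillo, R. and Piliouras, G. (2022). No-regret learning in games is Turing complete, arXiv:2202.11871.

Borkar, V.S. (1997). Stochastic approximation with two time scales, *Systems & Control Letters* **29**(5): 291–294.

Chatziafratis, V., Roughgarden, T. and Wang, J.R. (2019). On the computational power of online gradient descent, *Conference on Learning Theory*.

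Crammer, K. and Singer, Y. (2003). Ultraconservative online algorithms for multiclass problems, *Journal of Machine Learning Research* **3**: 951–991.

Hardy, G.H. (1949). *Divergent Series*, Clarendon Press, Oxford.

Harvey, N.J.A., Liaw, C., Plan, Y. and Randhawa, S. (2019). Tight analyses for non-smooth stochastic gradient descent, *Conference on Learning Theory*.

Lapin, M., Hein, M. and Schiele, B. (2015). Top-k multiclass SVM, *Advances in Neural Information Processing Systems*, arXiv:1511.06683.

Mančev, D. and Todorović, B. (2014). A primal sub-gradient method for structured classification with the averaged sum loss, *International Journal of Applied Mathematics and Computer Science* **24**(4): 917–930.

McDonald, R., Crammer, K. and Pereira, F. (2005). Online large-margin training of dependency parsers, *Proceedings of ACL*, pp. 91–98.

Minsky, M.L. (1967). *Computation: Finite and Infinite Machines*, Prentice-Hall, Englewood Cliffs, NJ.

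Panagiotakopoulos, C. and Tsampouka, P. (2013). The stochastic gradient descent for the primal L1-SVM optimization revisited, arXiv:1304.6383.

Pillutla, K., Roulet, V., Kakade, S.M. and Harchaoui, Z. (2018). A smoother way to train structured prediction models, *Advances in Neural Information Processing Systems*, arXiv:1902.03228.

Ratliff, N.D., Bagnell, J.A. and Zinkevich, M.A. (2006). Subgradient methods for maximum margin structured learning, *ICML Workshop on Learning in Structured Output Spaces*.

Shalev-Shwartz, S., Singer, Y., Srebro, N. and Cotter, A. (2011). Pegasos: Primal estimated sub-gradient solver for SVM, *Mathematical Programming* **127**(1): 3–30.

Shamir, O. and Zhang, T. (2013). Stochastic gradient descent for non-smooth optimization: Convergence results and optimal averaging schemes, *International Conference on Machine Learning*, arXiv:1212.1824.

Taskar, B., Guestrin, C. and Koller, D. (2004). Max-margin Markov networks, *Advances in Neural Information Processing Systems 16*, pp. 25–32.

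Tsochantaridis, I., Joachims, T., Hofmann, T. and Altun, Y. (2005). Large margin methods for structured and interdependent output variables, *Journal of Machine Learning Research* **6**: 1453–1484.
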